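# The Price of Tuning the Graph Laplacian Regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract**—The best parameter of the graph Laplacian regularizer depends on the unknown signal, so it must be chosen from data. We determine the minimax cost of this choice under white Gaussian noise, on every graph and up to absolute constants. The cost is an explicit function of the Laplacian spectrum that measures how abruptly the optimal parameter responds to the signal-to-noise ratio. Minimizing Stein's unbiased risk estimate attains it, so that rule is order-optimal among all selection rules on each graph. In units of the noise variance, the worst cost over $n$-node graphs with spectral ratio at most $\kappa$ has order $1$, $n^{1/3}$ or $n^{1/2}$ according as $\kappa<4$, $\kappa=4$ or $\kappa>4$. On periodic grids it has order $n^{1/2}$ in dimension one, $(n/\log n)^{1/3}$ in dimension two, and $1$ in every higher dimension.

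**Index Terms**—graph signal processing, minimax regret, parameter selection, phase transition, Tikhonov regularization

## I. Introduction

The graph Laplacian regularizer (GLR) trades bias against variance through one parameter $\alpha$. Chen and Liu [1] studied how $\alpha$ should scale with a signal-to-noise ratio (SNR). They found an abrupt boost, tied to the ratio of the extreme nonzero Laplacian eigenvalues, and argued that intermediate values of $\alpha$ are often poor. Their prescription requires the SNR, which is unknown in practice. This leaves two questions: how much is lost when $\alpha$ is selected from the observations, and which rule loses least?

The classical rule minimizes Mallows' $C_p$, or equivalently Stein's unbiased risk estimate (SURE). Li [2] proved its asymptotic optimality. Kneip [3] bounded its excess mean squared error (MSE) by $C\sigma\sqrt{\mathrm{MSE}^*}+C\sigma^2$, where $\mathrm{MSE}^*$ is the oracle error; see also [4]. In the worst case this bound has order $\sigma^2\sqrt n$ on every graph. Bellec and Yang [5] reduced the excess to $C\sigma^2$, but their estimator averages over several parameters instead of selecting one.

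On the negative side, selection is known to be inferior to averaging for specially constructed dictionaries [6], and there are lower bounds for bandwidth selection with smooth targets [7]. Efron [8] studied the geometry of selection criteria. Stephenson et al. [9] showed, under further assumptions, that a nearly flat spectrum makes the ridge cross-validation curve quasiconvex. These results do not determine the cost of selection for a given penalty matrix.

We determine that cost. It equals, up to absolute constants, the abruptness of the boost studied in [1], measured at the resolution the noise allows. The lower bound applies to every selection rule, and SURE matches it.

Throughout, $\mathcal G$ is a connected weighted graph on $n\ge2$ nodes. Its Laplacian $\mathbf L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$, and sums over $i$ run from $2$ to $n$. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants.

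## II. Tuning Regret Analysis

We observe $\mathbf y=\mathbf x+\mathbf e$, with $\mathbf x\in\mathbb R^n$ arbitrary and $\mathbf e\sim\mathcal N(0,\sigma^2\mathbf I)$. For $\alpha\in[0,\infty]$ let
$$\widehat{\mathbf x}_\alpha=(\mathbf I+\alpha\mathbf L)^{-1}\mathbf y,\qquad \mathrm{Loss}(\alpha)=\|\widehat{\mathbf x}_\alpha-\mathbf x\|^2,\qquad \mathrm{MSE}(\alpha)=\mathbb E\,\mathrm{Loss}(\alpha),$$
where $\alpha=\infty$ is understood as a limit. A *selector* is any measurable, possibly randomized, choice $\widehat\alpha(\mathbf y)$. It may use $\mathcal G$ and $\sigma$. The price of tuning is
$$\mathrm{Reg}(\mathcal G)=\sigma^{-2}\inf_{\widehat\alpha}\sup_{\mathbf x}\Big[\mathbb E\,\mathrm{Loss}(\widehat\alpha)-\min_\alpha\mathrm{MSE}(\alpha)\Big].$$

As in [1], write $h_i=1/(1+\alpha\lambda_i)$ and $q_i=1-h_i$. Define the following functions of $\alpha$:
$$p=q_n,\qquad V=\sum_ih_i^2,\qquad W=\sum_ih_i^2q_i,\qquad U_s=V+sp^2 .$$
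Among signals with centered energy $\sigma^2s$, the largest MSE is $\sigma^2(1+U_s)$. This is the envelope MSE-UB of [1] with the variance kept exact, and $s/(n-1)$ is the effective SNR defined there.

Let $\mathcal A$ be the set of parameters that minimize $U_s$ for some $s>0$. By stationarity, the value of $s$ belonging to $a\in\mathcal A$ is $S(a)$, where
$$S=\frac{W}{p^2(1-p)} .$$
Define the *abruptness* of the graph by
$$\Phi(\mathcal G)=\sup_{a,b\in\mathcal A,\ a<b}\ \frac{1-a/b}{\log\big(S(a)/S(b)\big)+V(a)^{-1/2}} .\tag{1}$$
The numerator is the relative change in the optimal parameter. The denominator is the relative change in SNR that causes it, plus the statistical resolution of $V(a)$ degrees of freedom. One always has $1/4\le\Phi\le\sqrt n$ (Appendix A).

**Theorem 1 (achievability).** *Let $\widehat\alpha$ minimize $\mathrm{SURE}(\alpha)=\|\mathbf y-\widehat{\mathbf x}_\alpha\|^2+2\sigma^2\sum_ih_i$. There is an absolute constant $C$ such that, for every graph and every signal,*
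$$\mathbb E\Big[\mathrm{Loss}(\widehat\alpha)-\min_\alpha\mathrm{Loss}(\alpha)\Big]\le C\sigma^2\,\Phi(\mathcal G).$$

*Proof:* See Appendix B.

**Theorem 2 (converse).** *There is an absolute constant $c>0$ such that $\mathrm{Reg}(\mathcal G)\ge c\,\Phi(\mathcal G)$ for every graph.*

*Proof:* See Appendices C and D.

Since $\mathbb E\min_\alpha\mathrm{Loss}\le\min_\alpha\mathrm{MSE}$, the two theorems give
$$\mathrm{Reg}(\mathcal G)\asymp\Phi(\mathcal G).$$
They also show that competing with the best parameter for the realized noise has the same minimax order as competing with the best deterministic parameter.

The converse is the harder part. A selector sees the noise on which it is scored and can sometimes beat $\min_\alpha\mathrm{MSE}$, so a testing argument alone does not suffice. We construct a prior under which this gain is strictly smaller than the cost of not knowing the signal.

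The proofs use only the spectrum. They therefore hold for any nonzero positive semidefinite penalty, with sums taken over its positive eigenvalues. This covers fixed-design prediction by smoothing splines and by ridge regression, where the $\lambda_i$ are the inverse squared nonzero singular values of the design.

## III. Applications to Well-Conditioned Graphs, Hubs, Grids, and Multiple Samples

The ratio $\lambda_n/\lambda_2$ singled out in [1] has a sharp critical value.

**Corollary 1 (spectral ratio).** *Fix $\kappa\ge1$. As $n\to\infty$, the supremum of $\mathrm{Reg}(\mathcal G)$ over $n$-node graphs with $\lambda_n/\lambda_2\le\kappa$ has order*
$$1\ \text{ if }\kappa<4,\qquad n^{1/3}\ \text{ if }\kappa=4,\qquad n^{1/2}\ \text{ if }\kappa>4,$$
*with constants depending only on $\kappa$.*

*Proof:* See Appendix E.

A single node of large degree already forces the largest possible price.

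**Corollary 2 (hubs).** *If the maximum weighted degree is at least six times the average weighted degree, then $\frac12\sqrt{n-1}\le\Phi\le\sqrt n$. Hence $\mathrm{Reg}\asymp\sqrt n$.*

*Proof:* See Appendix F.

On grids the spectral ratio diverges, and the price is governed by the dimension. The critical case is the two-dimensional grid used for images.

**Corollary 3 (grids).** *Let $\mathcal G$ be the nearest-neighbor torus $(\mathbb Z/N\mathbb Z)^d$, with $N$ even and $n=N^d$. For fixed $d$, as $N\to\infty$,*
$$\mathrm{Reg}(\mathcal G)\asymp\begin{cases}n^{1/2},&d=1,\\ (n/\log n)^{1/3},&d=2,\\ 1,&d\ge3.\end{cases}$$

*Proof:* See Appendix G.

With repeated observations, the noise level need not be known.

**Corollary 4 (multiple samples).** *Suppose GLR is applied to the average of $T\ge2$ independent copies of $\mathbf y$. The minimax excess MSE has order $\sigma^2\Phi/T$. It is attained by SURE with the pooled sample variance in place of $\sigma^2$.*

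*Proof:* See Appendix H.

## IV. Performance Evaluation

We evaluate the price analytically on graphs used in [1]; no simulations are reported.

For Erdős–Rényi graphs with fixed connection probability, $\lambda_n/\lambda_2\to1$ in probability. Corollary 1 then gives a bounded price. The Facebook graph has maximum degree 1045 and average degree about 43.7, and the power grid has maximum degree 19 and average degree about 2.67. Both satisfy Corollary 2, so their abruptness is within a factor of about two of the largest possible.

On tori of dimension $d\ge3$, Theorem 1 lowers the worst-case remainder of [3] from $\sigma^2\sqrt n$ to $\sigma^2$. A single parameter thus achieves the guarantee that [5] obtains by averaging.

Conversely, apply [5, Theorem 3.1] to a finite grid of parameters containing $0$, along which $V$ falls to zero in steps of at most one. Rounding $\alpha$ down to the grid costs at most $\sigma^2$, so averaging has excess MSE $O(\sigma^2)$ on every graph. By Theorems 1 and 2, selection has this guarantee exactly when $\Phi$ is bounded. On images, cycles, and graphs with hubs, every selector loses polynomially more.

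## V. Conclusion

The abruptness of the optimal GLR parameter determines the minimax cost of selecting it, and SURE attains that cost on every graph. The cost has phase transitions at spectral ratio four and at lattice dimension two. These results concern white Gaussian noise and the worst case over all signals, and the constant in Theorem 2 is not explicit. Sharp constants and heteroscedastic noise are not treated here.

# Supplementary Material

We set $\sigma=1$ and use coordinates in an eigenbasis of $\mathbf L$. A dot denotes differentiation in $t=\log\alpha$.

## Appendix A: Geometry of the MSE curve

A *risk function* is $R=\mathrm{MSE}-1=V+B$, where $B=\sum_ix_i^2q_i^2$. Risk functions form a convex set that contains every $U_s$. We write $g=R-\min R$ and $m_i=1+x_i^2$.

Since $\dot q_i=q_ih_i$, we have $\dot V=-2W$ and $|\dot W|\le2W$. The function $W/\alpha$ is decreasing, and
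$$\dot U_s=2W\Big(\frac sS-1\Big),\qquad \psi:=-\frac{\dot S}{S}=1-3p+\frac3W\sum_ih_i^2q_i^2 .\tag{S1}$$
In particular, $\psi\ge1/4$ whenever $p\le1/4$.

For $0\le a<b\le\infty$, define
$$\ell(a,b)=1-\frac ab,\qquad D(a,b)^2=\ell(a,b)\,[V(a)-V(b)],\qquad \rho(a,b)^2=\sum_im_i[q_i(b)-q_i(a)]^2 .$$
Extend these symmetrically, with value zero on the diagonal. All three increase with the interval $[a,b]$.

The difference $q_i(b)-q_i(a)=\ell\,q_i(b)h_i(a)$ is at most $\ell[h_i(a)+h_i(b)]$ and at most $\ell[q_i(a)+q_i(b)]$. Also $V(b)\ge(a/b)^2V(a)$. Therefore
$$\rho^2\le2D^2+|R(a)-R(b)|,\qquad D^2\le2\ell^2V(a),\qquad V(a)-V(b)\le\sqrt{2V(a)}\,D .\tag{S2}$$
The bound $|\dot W|\le2W$ gives
$$|V(\alpha)-V(c)|\gtrsim\ell(\alpha,c)W(c),\quad\text{with }\asymp\text{ when }|\log(\alpha/c)|=O(1).\tag{S3}$$

We use two consequences of (S3).

* For $a<c<b$, we have $D(a,b)\lesssim D(a,c)+D(c,b)$. Indeed, $\ell$ is subadditive. The piece with the smaller $\ell$ either has $\ell\ge1/2$ or has a drop in $V$ at most a constant times that of the other piece.
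* If $c_0<c_1$ divide the drop of $V$ over $[a,b]$ into equal thirds, then
$$\ell(c_0,c_1)\gtrsim\ell(a,b).\tag{S4}$$
Indeed, if $\ell(c_0,c_1)\le1/2$, then $\ell(a,b)W(c_0)\lesssim V(a)-V(b)\lesssim\ell(c_0,c_1)W(c_0)$.

**Sweeping.** Let $f,F$ be continuous on $[0,\infty]$, with $F$ strictly increasing. If $\gamma>\gamma'$, every minimizer of $f+\gamma F$ is at most every minimizer of $f+\gamma'F$. The set of pairs ($\gamma$, minimizer) is closed. Hence, as $\gamma$ sweeps an interval, any point that the minimizers skip lies between two minimizers for a single $\gamma$.

The minimizers of $U_s$ lie in $(0,\infty)$, and they tend to $0$ and $\infty$ as $s\to\infty$ and $s\to0$. So $\mathcal A$ is closed in $(0,\infty)$, and $S$ is nonincreasing on it. The endpoints $a<b$ of any *gap* (complementary interval) of $\mathcal A$ satisfy $S(a)=S(b)$. By (1) and (S2), a gap obeys
$$\ell(a,b)\sqrt{V(a)}\le\Phi,\qquad D(a,b)\le\sqrt2\,\Phi .\tag{S5}$$

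Clearly $\Phi\le\sqrt n$. As $\alpha\to0$, $S(\alpha)\sim\mathrm{const}/\alpha$. Using the minimizers for $s$ and $s/e$ with $s\to\infty$ therefore gives $\Phi\ge(1-1/e)/2>1/4$.

**Lemma 1.** *For any risk function, $g(a),g(b)\le r$ implies $D(a,b)^2\lesssim\Phi(r+\Phi)$.*

*Proof.* The bias $B$ is a convex function of $p^2$, because
$$\frac{d(q_i^2)}{d(p^2)}=\frac{\lambda_i^2}{\lambda_n^2}\Big(\frac{1+\alpha\lambda_n}{1+\alpha\lambda_i}\Big)^3$$
is nondecreasing in $\alpha$.

Let $a<b$ and $T=V(a)-V(b)$. If $T\le6r$, the claim is immediate. Otherwise take $c_0,c_1$ as in (S4), so that $D(a,b)\lesssim D(c_0,c_1)$. If $[c_0,c_1]$ contains at most one point of $\mathcal A$, (S5) finishes the proof. If not, let $c<c'$ be its first and last points in $\mathcal A$. Then $D(a,b)\lesssim D(c,c')+\Phi$.

Near-optimality of $a$ for $R$, and optimality of $c$ for $U_{S(c)}$, give
$$B(c)-B(a)\ge V(a)-V(c)-r\ge(1-3r/T)\,S(c)\,[p(c)^2-p(a)^2].$$
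In the same way,
$$B(b)-B(c')\le(1+3r/T)\,S(c')\,[p(b)^2-p(c')^2].$$
Convexity yields $(1-3r/T)S(c)\le(1+3r/T)S(c')$, so $\log(S(c)/S(c'))\le9r/T$. By (1),
$$\ell(c,c')\le\Phi\big(9r/T+V(c)^{-1/2}\big).$$
Multiply by $V(c)-V(c')\le T/3$ and use (S2). This gives $D(c,c')^2\le3\Phi r+\sqrt2\,\Phi D(c,c')$, which proves the lemma. ∎

## Appendix B: Proof of Theorem 1

The next lemma is a version of Kneip's chaining argument [3], [4].

**Lemma 2.** *Let $Z$ be a continuous process with $Z(a)=0$ and $\|Z(\alpha)-Z(\alpha')\|_{L^4}\lesssim\rho(\alpha,\alpha')$. Then*
$$\Big\|\sup_{\rho(a,\alpha)\le r}|Z(\alpha)|\Big\|_{L^4}\lesssim r .$$
*If also $\rho(a,\alpha)^2\lesssim\Delta(g(\alpha)+\Delta)$ for all $\alpha$, then for $A\ge1$,*
$$\mathbb E\sup(|Z|-g/2)_+\lesssim\Delta,\qquad \mathbb E\sup_{g>A\Delta}(|Z|-g/2)_+\lesssim\Delta/A .$$

*Proof.* On each side of $a$, use the parameter $v=\rho(a,\alpha)^2$. Since every $q_i$ is monotone, $\rho(\alpha,\alpha')^2\le|v-v'|$. The largest of the $2^j$ dyadic increments on $[0,r^2]$ then has $L^4$ norm $O(2^{-j/4}r)$. Summing over $j$ proves the first claim.

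Now use $(z-u)_+\le z^4/u^3$. The shell $2^jA\Delta<g\le2^{j+1}A\Delta$ contributes $O(\Delta/(2^jA))$, and the set $\{g\le\Delta\}$ contributes $O(\Delta)$. ∎

Let $a$ minimize $R$. Let $Z_1$ and $Z_2$ be the increments from $a$ of $\mathrm{Loss}-R$ and $\mathrm{SURE}-R$. These are the increments of
$$\sum_i\big[h_i^2(e_i^2-1)-2q_ih_ix_ie_i\big]\qquad\text{and}\qquad\sum_iq_i^2\,(e_i^2-1+2x_ie_i).$$
Their increments have $L^2$ norm $O(\rho)$. The same holds in $L^4$, since they are Gaussian polynomials of degree two. Lemma 1 and (S2) verify the remaining hypothesis of Lemma 2 with $\Delta=\Phi$.

At the SURE minimizer, $g+Z_2\le0$. Hence
$$\mathrm{Loss}(\widehat\alpha)-\min_\alpha\mathrm{Loss}(\alpha)\le\sup(Z_1-2Z_2-g)+\sup(-Z_1-g).$$
By Lemma 2, the right side has expectation $O(\Phi)$. ∎

## Appendix C: A near tie forces regret

Here and in Appendix D we consider a sequence of graphs and suppress its index.

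**Lemma 3.** *Let $\Delta\to\infty$. Let a risk function $R$ be minimized at $a$, let $0<a<b<\infty$, and put $\ell=\ell(a,b)$. Assume:*

1. *$D(a,b)\asymp\ell\sqrt{V(a)}\asymp\Delta$ and $g(b)=O(\Delta)$.*
2. *$D(a,\alpha)^2\lesssim\Delta(g(\alpha)+\Delta)$ for all $\alpha$.*
3. *One of the following holds.*
   * *(Short tie) $\ell\to0$.*
   * *(Long tie) $\ell\to1$ and $V(b)=o(\Delta^2)$. For each fixed $A$, uniformly on $\{g\le A\Delta\}$, we have $\min\{|V(\alpha)-V(a)|,V(\alpha)\}=o(\Delta^2)$.*

*Then $\limsup\mathrm{Reg}/\Delta>0$.*

*Proof.* **Step 1: a strict variance inequality.** Put $\delta_i=q_i(b)-q_i(a)$, $\bar q_i=q_i(a)+q_i(b)$, and
$$\beta=\frac2{\Delta^2}\sum_i\delta_i^2\bar q_im_i,\qquad \nu^2=\frac1{\Delta^2}\sum_i\delta_i^2\bar q_i^2(2+4x_i^2).$$
Both are bounded, because $\rho(a,b)\lesssim\Delta$ by (S2). Since $\bar q_i\le2$,
$$(4\beta-\nu^2)\Delta^2\ge4\sum_i\delta_i^2\bar q_i\ge4\ell^2\sum_iq_i(b)^3h_i(a)^2 .$$
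On the other hand, $D(a,b)^2\le2\ell^2\sum_iq_i(b)h_i(a)^2$. Hölder's inequality now gives
$$(4\beta-\nu^2)\Delta^2\ge\frac{D(a,b)^6}{2\ell^4V(a)^2}\gtrsim\Delta^2 .$$
Pass to a subsequence on which $(\beta,\nu)\to(\beta_0,\nu_0)$. Fix $K>0$ with $4/K^2<4\beta_0-\nu_0^2$.

**Step 2: the prior.** Fix a large $J$. Below, constants $C$ do not depend on $J$, while $O(\cdot)$ and $o(\cdot)$ are taken with $J$ fixed. Let $\xi\sim\mathcal N(0,K^2)$, and let $\xi_J$ be $\xi$ clipped to $[-J,J]$. Set
$$u_i=\frac{\delta_i}\Delta,\qquad \varepsilon=\frac{J\beta\Delta}{B(b)-B(a)}\le\frac{CJ\ell}\Delta,\qquad \tilde x_i=\sqrt{1-\varepsilon}\,x_i .$$
The bound on $\varepsilon$ uses $B(b)-B(a)\ge D(a,b)^2/\ell$.

Given $\xi$, choose independent Gaussian signal coordinates so that the observations have the law
$$y_i=e^{(J+\xi_J)u_i}(\tilde x_i+z_i),\qquad z_i\ \text{independent }\mathcal N(0,1).$$
This is possible because each variance is at least one. The constant component of the signal is set to zero. Define
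$$m_i^\xi=\mathbb E[y_i^2\mid\xi],\qquad Y_i=y_i^2-m_i^\xi,\qquad X_i=z_i(\tilde x_i+z_i)-1 .$$
Gaussian conditioning gives $\mathbb E[e_iy_i\mid\mathbf y,\xi]=1+X_i$. Consequently
$$\mathbb E[\mathrm{Loss}(\alpha)-\mathrm{Loss}(a)\mid\mathbf y,\xi]=g(\alpha)+G(\alpha)+Z(\alpha),\tag{S6}$$
where
$$G=\sum_i[q_i^2-q_i(a)^2](m_i^\xi-m_i),\qquad Z=\sum_i[q_i^2-q_i(a)^2]Y_i-2\sum_i[q_i-q_i(a)]X_i .$$
Given $\xi$, the process $Z$ is centered and satisfies the hypotheses of Lemma 2. Uniformly in $i$ and $\xi$,
$$m_i^\xi-m_i=2(J+\xi_J)u_im_i(1+o(1))-\varepsilon x_i^2 .\tag{S7}$$
By the choice of $\varepsilon$,
$$G(b)=\beta\xi_J\Delta+o(\Delta),\qquad Z(b)=\Delta(Y-2X),$$
where $Y=\sum_iu_i\bar q_iY_i$ and $X=\sum_iu_iX_i$.

**Step 3: discarding distant parameters.** Let $\mathcal B=\{g\le J^4\Delta\}$, which contains $b$ for large $J$. By Cauchy–Schwarz, the first term of (S7) contributes at most $CJ\rho$ to any increment of $G$. Together with (S2) and assumption 1, this gives
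$$g(\alpha)+G(\alpha)\ge(1-\varepsilon)g(\alpha)-CJ\,[D(a,\alpha)+\rho(a,\alpha)] .$$
Outside $\mathcal B$, the bracket is at most $Cg(\alpha)/J^2$ by assumption 2. So $g+G\ge g/2$ there when $J$ is large. By Lemma 2, choices outside $\mathcal B$ contribute at least $-C\Delta/J^4$ to the expectation of (S6).

**Step 4: reduction to one dimension.** We define a function $\varphi$ on $\mathcal B$ with $\varphi(a)=0$, $\varphi(b)=1$ and $|\varphi|\le CJ^2$, such that, uniformly in $\xi$,
$$\sup_{\mathcal B}|G-\varphi G(b)|+\mathbb E\Big[\sup_{\mathcal B}|Z-\varphi Z(b)|\ \Big|\ \xi\Big]=o(\Delta).\tag{S8}$$

For a short tie, take $\varphi(\alpha)=\log(\alpha/a)/\log(b/a)$. By (S3) and assumption 2, $\mathcal B$ lies in a $t$-interval $I$ of length $CJ^2\ell$. For $f=q_i$ or $f=q_i^2$, we have $|\ddot f|\le2\dot f\lesssim[f(b)-f(a)]/\ell$ on $I$. Thus $|\ddot G|$ and $\|\ddot Z\|_{L^2}$ are $O(\Delta/\ell)$ on $I$. The linear interpolation error of a function $F$ is $O(\ell\int_I|\ddot F|\,dt)$. Both errors in (S8) are therefore $O(\ell\Delta)$.

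For a long tie, take $\varphi(\alpha)=0$ if $V(\alpha)\ge V(a)/2$ and $\varphi(\alpha)=1$ otherwise. Let $\alpha^\circ$ be $a$ or $b$ accordingly. Assumption 3 and (S2) give $\rho(\alpha,\alpha^\circ)=o(\Delta)$ and $|B(\alpha)-B(\alpha^\circ)|=o(\Delta^2)$. Then (S8) follows from (S7) and the first part of Lemma 2, applied at $a$ and at $b$.

Extend $\varphi$ by zero outside $\mathcal B$.

**Step 5: comparison with the oracle.** The score of $\mathbf y$ with respect to $\xi$ is $X\mathbf 1\{|\xi|<J\}$. Integration by parts, as in the van Trees inequality [10], shows that every selector satisfies
$$\mathbb E\big[\varphi(\widehat\alpha)X\mathbf 1\{|\xi|<J\}\big]=K^{-2}\,\mathbb E[\varphi(\widehat\alpha)\xi].$$
We have $\mathbb E[X^2\mid\xi]\le C$. So removing the indicator, or replacing $\xi_J$ by $\xi$, costs at most $CJ^2\mathbb E[(1+|\xi|)\mathbf 1\{|\xi|\ge J\}]$. This tends to zero as $J\to\infty$. Write $r_J$ for any error with that property.

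Let $\Psi(w)=\min_{\mathcal B}(g/\Delta+w\varphi)$. It is concave and $CJ^2$-Lipschitz, with $\Psi(0)=0$ and $\Psi(w)\le\min(0,C+w)$. Steps 2–4 and the identity above give
$$\Delta^{-1}\mathbb E[\mathrm{Loss}(\widehat\alpha)-\mathrm{Loss}(a)]\ge\mathbb E\,\Psi\big((\beta-2/K^2)\xi+Y\big)-r_J-o(1).$$
For the oracle, the expected minimum given $\xi$ is at most the minimum of the expectations. Hence
$$\Delta^{-1}\mathbb E\big[\min_\alpha\mathrm{MSE}(\alpha)-\mathrm{Loss}(a)\big]\le\mathbb E\,\Psi(\beta\xi)+r_J+o(1).$$

Given $\xi$, the variance of $Y$ tends to $\nu_0^2$, and its coefficients of $z_i^2-1$ are $O(1/\Delta)$. Its cumulants of order three and higher therefore tend to zero, so $Y$ converges in law to $\mathcal N(0,\nu_0^2)$. Since second moments are bounded, expectations converge uniformly over functions with a fixed Lipschitz constant.

Let $\zeta$ be standard normal and put $f(v)=-\mathbb E\Psi(v\zeta)$. Subtracting the last two displays gives
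$$\mathrm{Reg}/\Delta\ge f(v_0)-f(v_1)-r_J-o(1),$$
where
$$v_0=\beta_0K,\qquad v_1^2=v_0^2-4\beta_0+4/K^2+\nu_0^2<v_0^2 .$$
The function $f$ is convex with $f(0)=0$. Therefore
$$f(v_0)-f(v_1)\ge(1-v_1/v_0)f(v_0)\ge(1-v_1/v_0)\,\mathbb E(v_0\zeta-C)_+ .$$
This is positive and independent of $J$. Taking $J$ large proves the lemma. ∎

## Appendix D: Proof of Theorem 2

**Step 1: $\mathrm{Reg}\gtrsim1$.** Under the standard prior with independent $x_i\sim\mathcal N(0,1/(c\lambda_i))$, the posterior mean of $x_i$ is $h_i(c)y_i$. So the average regret of any selector is at least $\mathbb E\|\widehat{\mathbf x}_{\widehat\alpha}-\widehat{\mathbf x}_c\|^2$.

Take $c=1/\lambda_2$, so that $V(c)\ge1/4$ and every $q_i(c)\ge1/2$. Take $c'=c/(1-\epsilon)$ with $\epsilon=\epsilon_0/\sqrt{V(c)}$. The variances of $y_i$ under the two priors have ratio $1-\epsilon h_i(c)$, so the Kullback–Leibler divergence is $O(\epsilon_0^2)$. Fix $\epsilon_0$ so that the total variation distance is at most $1/24$.

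Under the first prior, $Q=\|\widehat{\mathbf x}_c-\widehat{\mathbf x}_{c'}\|^2$ satisfies $\mathbb EQ\ge\epsilon_0^2/4$ and $\mathbb EQ^2\le3(\mathbb EQ)^2$. By the Paley–Zygmund inequality, $Q\ge\epsilon_0^2/8$ with probability at least $1/12$. The two average regrets sum to at least the integral of $Q/2$ against the smaller of the two densities. That integral is at least $\epsilon_0^2/384$.

If Theorem 2 fails, there is a sequence of graphs with $\mathrm{Reg}=o(\Phi)$. By Step 1, $\Phi\to\infty$. We derive a contradiction, passing to subsequences freely.

**Step 2: there are no flat pairs.** Call $(a,b)$, in either order, *flat* if $a$ minimizes some $U_s$ and
$$|\log(b/a)|=O(1),\qquad \ell\sqrt{V(a)}\gtrsim\Phi,\qquad U_s(b)-U_s(a)\lesssim D(a,b)^2/\Phi,$$
where $\ell=\ell(a,b)$. Suppose flat pairs exist along a subsequence.

If $p(a)\to0$, then $\psi\ge1/4$ between $a$ and $b$. By (S1), $U_s(b)-U_s(a)\gtrsim\ell^2W(a)\asymp D(a,b)^2$, which contradicts flatness. So $p(a)\gtrsim1$. Comparison with $\alpha=\infty$ gives
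$$V\le S(1-p^2)=W(1+p)/p^2\qquad\text{on }\mathcal A .\tag{S9}$$
Hence $V\asymp W$ within any bounded log-distance of $a$, and $D(a,b)\gtrsim\Phi$.

Choose $\Delta\to\infty$ with $\mathrm{Reg}=o(\Delta)$ and $\Delta=o(\Phi)$. Put $\eta=\Delta/\sqrt{V(a)}$, so that $\eta=o(\ell)$. Let $F_c$ be the risk function with $x_i^2=1/(c\lambda_i)$. The formula for $q_i(b)-q_i(a)$ in Appendix A gives
$$F_c(\alpha)-F_c(c)=\sum_i\frac{[q_i(\alpha)-q_i(c)]^2}{q_i(c)}\ge\frac12D(c,\alpha)^2 .\tag{S10}$$

*Claim.* Some risk function $R'$ has a minimizer $a'\asymp a$ and a point $b'$ with $\log(b'/a')\in[\eta,2\eta]$ and $R'(b')-R'(a')=O(\Delta)$.

To prove this, sweep $c$ between $a$ and $b$ in the risk function $(1-1/\Delta)U_s+F_c/\Delta$. At $c=a$ the unique minimizer is $a$. At $c=b$, (S10) shows that each minimizer $\alpha$ satisfies
$$D(b,\alpha)^2\le2\Delta[U_s(b)-U_s(a)]=o\big(D(a,b)^2\big),$$
so $|\log(\alpha/b)|=o(\ell)$. There are two cases.

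Suppose first that no $c$ has two minimizers at log-distance at least $\eta$. Sweeping gives minimizers $\alpha_0<\dots<\alpha_k$ for values $c_0\le\dots\le c_k$, with log-steps in $[\eta,2\eta]$ and $k\gtrsim\ell/\eta$. For some $j$, $\log(c_{j+1}/c_j)=O(\eta)$. The corresponding risk functions differ by
$$\Delta^{-1}(c_j^{-1}-c_{j+1}^{-1})\sum_iq_i^2/\lambda_i,$$
and the sum has $t$-derivative $2\alpha W$. So $\alpha_{j+1}$ is optimal for $c_j$ up to $O(\eta^2W(a)/\Delta)=O(\Delta)$, as claimed.

Otherwise some risk function $R$ has minimizers $a_1<b_1$, both comparable to $a$, at log-distance at least $\eta$. For $c\in[a_1,b_1]$ let $R_{w,c}=(1-w)R+wF_c$. Let $w\in[0,1]$ be the largest value for which some $R_{w,c}$ has two minimizers $a'<b''$ in $[a_1,b_1]$ at log-distance at least $\eta$. It exists by compactness, and $w<1$ by (S10).

For $w'>w$, the minimizers of $R_{w',c}$ sweep from $a_1$ to $b_1$ with jumps of log-length less than $\eta$. They therefore meet every closed subinterval of log-length $\eta$. Letting $w'\downarrow w$, the same holds at $w$. If $\log(b''/a')\le2\eta$, take $b'=b''$. If not, take a minimizer $b'\in[a'e^\eta,a'e^{2\eta}]$ of some $R_{w,c'}$. It lies strictly between $a'$ and $b''$, so by monotonicity it minimizes the same function as they do. This proves the claim.

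Now apply Lemma 3 to $(1-1/\Delta)R'+F_{a'}/\Delta$ and the short tie $(a',b')$. Assumption 2 follows from (S10). Assumption 1 follows from $V\asymp W$ and $F_{a'}(b')-F_{a'}(a')\lesssim\eta^2W(a)$. The conclusion contradicts $\mathrm{Reg}=o(\Delta)$. So no subsequence has flat pairs.

**Step 3: there is a long tie.** Choose $a<b$ in $\mathcal A$ whose quotient in (1) is at least $\Phi/2$. Then $\ell\sqrt{V(a)}\ge\Phi/2$ and $\log(S(a)/S(b))\le2\ell/\Phi$. For $c\in\mathcal A\cap(a,b]$, optimality of $c$ gives
$$U_{S(a)}(c)-U_{S(a)}(a)\le\Big(\frac{S(a)}{S(c)}-1\Big)[V(a)-V(c)]\lesssim\frac\ell\Phi\,[V(a)-V(c)].$$
If $b/a$ were bounded, $(a,b)$ would be flat. So $b/a\to\infty$. Likewise, $(a,c)$ would be flat if $2\le c/a=O(1)$. Hence $2a$ lies in a gap of $\mathcal A$ whose endpoint ratio tends to infinity.

Rename this gap $(a,b)$ and put $s=S(a)=S(b)$. Its left endpoint is at most twice the old $a$, so (S5) gives $V(a)\asymp\Phi^2$.

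Write $z_\alpha=\alpha\lambda_n$. Since $S=(1+z)^3W/z^2$ and $W/\alpha$ decreases, $S(a)=S(b)$ forces $(1+z_b)/(1+z_a)\ge(b/a)^{1/3}\to\infty$. With (S9) and $U_s(a)=U_s(b)$, this gives
$$V(b)=o(\Phi^2),\qquad V(a)=s[1-p(a)^2]+o(\Phi^2).$$
Take $R=U_s$ and $\Delta=\Phi$. Assumption 1 of Lemma 3 holds, and assumption 2 is Lemma 1.

To check assumption 3, take any sequence $\alpha$ with $g(\alpha)=O(\Phi)$. Then $V(\alpha)=s[1-p(\alpha)^2]+o(\Phi^2)$. Along a subsequence, one of the following cases occurs.

* **$\alpha\asymp a$.** Then $|V(\alpha)-V(a)|=o(\Phi^2)$, since otherwise $(a,\alpha)$ would be flat.
* **$\alpha/a\to\infty$ and $z_\alpha\to\infty$.** Then $1-p(\alpha)^2=o(1-p(a)^2)$, so $V(\alpha)=o(\Phi^2)$.
* **$\alpha/a\to\infty$ and $z_\alpha=O(1)$.** Then $z_a\to0$ and $s\asymp\Phi^2$. So $V(a)-V(\alpha)\le2W(a)\alpha/a\le2sz_az_\alpha=o(\Phi^2)$.
* **$\alpha/a\to0$ and $z_a\to0$.** Then $V(\alpha)=V(a)+o(\Phi^2)$.
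* **$\alpha/a\to0$ and $z_a\to\infty$.** Then $V(\alpha)/\Phi^2\to\infty$, which Lemma 1 excludes.
* **$\alpha/a\to0$ and $z_a\asymp1$.** Then $W(a)\asymp s\asymp\Phi^2$. For a small fixed $\epsilon$,
$$U_s(\alpha)-U_s(\epsilon a)\ge2W(a)(\epsilon-\alpha/a)-s\epsilon^2z_a^2\gtrsim\Phi^2,$$
which contradicts $g(\alpha)=O(\Phi)$.

Thus $(a,b)$ is a long tie, and Lemma 3 contradicts $\mathrm{Reg}=o(\Phi)$. ∎

## Appendix E: Proof of Corollary 1

Put $\tau=\log(\alpha\lambda_n/\sqrt\kappa)$. Using $\lambda_i\ge\lambda_n/\kappa$ in (S1) gives
$$\psi\ge\psi_\kappa(\tau):=1-\frac{3(\kappa-1)}{\kappa+1+2\sqrt\kappa\cosh\tau},\qquad \min_\tau\psi_\kappa=\frac{2(2-\sqrt\kappa)}{1+\sqrt\kappa}.$$
Recall that $\log(S(a)/S(b))=\int_{\log a}^{\log b}\psi\,dt$. For $\kappa<4$, this gives $\Phi\le1/\min\psi_\kappa$. For $\kappa=4$, we have $\psi_4\asymp\min(1,\tau^2)$, so
$$\Phi\lesssim\sup_{\ell\le1}\frac{\ell}{\ell^3+n^{-1/2}}\lesssim n^{1/3}.$$
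In all cases $1/4\le\Phi\le\sqrt n$.

For the remaining lower bounds, take the complete graph with unit weights and increase one weight by $(\kappa-1)n/2$. Its nonzero eigenvalues are $n$, with multiplicity $n-2$, and $\kappa n$. For bounded $\tau$, we have $\psi=\psi_\kappa+O(1/n)$ and $V\asymp n$.

If $\kappa=4$, then $S$ is strictly decreasing, so $\mathcal A=(0,\infty)$. The points $\tau=0$ and $\tau=n^{-1/6}$ give $\Phi\gtrsim n^{1/3}$.

If $\kappa>4$, then $\psi<0$ on a fixed interval around $\tau=0$. At a stationary point $\ddot U_s=2W\psi$, so this interval lies in a gap of $\mathcal A$. Then (S5) gives $\Phi\gtrsim\sqrt n$. ∎

## Appendix F: Proof of Corollary 2

Let $\bar\lambda=\operatorname{trace}(\mathbf L)/(n-1)$. The Rayleigh quotient of a centered node indicator gives $\lambda_n\ge nd_{\max}/(n-1)$, where $d_{\max}$ is the maximum degree. Hence $\lambda_n\ge6\bar\lambda$.

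Chebyshev's sum inequality and Jensen's inequality give $W/V\le\alpha\bar\lambda/(1+\alpha\bar\lambda)$. Combining this with (S9), every $\alpha\in\mathcal A$ satisfies
$$\lambda_n/\bar\lambda\le3+z+1/z,\qquad z=\alpha\lambda_n .$$
So the range $1/2\le z\le2$ lies in a gap $(a,b)$. This gap has $\ell\ge3/4$ and $V(a)\ge4(n-1)/9$. Now apply (S5). ∎

## Appendix G: Proof of Corollary 3

Constants here depend on $d$. Rescale $\mathbf L$ so that $\lambda_n=1$. Let $\Lambda=\frac12-\frac1{2d}\sum_{j=1}^d\cos\theta_j$, with independent uniform angles $\theta_j$. Define $V_0,W_0,S_0,\psi_0$ by replacing each spectral sum with $n$ times an expectation over $\Lambda$.

**Step 1: $|V-V_0|\lesssim1$.** Let $X_v$ be continuous-time simple random walk on $\mathbb Z$. The heat trace of the $N$-cycle at time $v$ is $\Theta=N\,\mathbb P(X_v\in N\mathbb Z)$. Put $\Theta_0=N\,\mathbb P(X_v=0)$. Unimodality of $X_v$ and Markov's inequality give
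$$0\le\Theta-\Theta_0\le2\,\mathbb P(|X_v|>N/2)\lesssim\min\{1,(1+v)^dN^{-2d}\}.$$
Also $\Theta\lesssim1+N/\sqrt{1+v}$. Hence $0\le\Theta^d-\Theta_0^d\lesssim1$, uniformly in $v$. The claim follows because $(1+\alpha\lambda)^{-2}$ is a probability mixture of exponentials in $\lambda$, and the zero eigenvalue contributes one.

**Step 2: $\psi_0>0$ for $d\ge2$.** With $u=1/\alpha$,
$$S_0=n\,\mathbb E\,k_\Lambda(u),\qquad k_\lambda(u)=\frac{u\lambda(1+u)^3}{(u+\lambda)^3}.$$
We must show that its derivative in $u$ is positive.

The sum of two cosines has a symmetric unimodal density, given by a complete elliptic integral. Such laws are closed under convolution and are mixtures of centered uniform laws, by the theorems of Wintner and Khinchin [11]. This covers any even number of cosines. Adding $\pm c$, with a random sign and $c\le1$, to a uniform variable on $[-r,r]$ preserves unimodality if $r\ge c$. If $r<c$, it gives a symmetric law on $[-2,2]$.

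It follows that the law of $\Lambda$ is a mixture of two kinds of laws. In each, put $w=\lambda(1-\lambda)$.

*Uniform laws on $[\lambda,1-\lambda]$.* The mean of $k$ is proportional to $u(1+u)^3(u+2w)/(u^2+u+w)^2$. Its logarithmic derivative with respect to $\log u$ is
$$\frac1{1+u}\Big[u+\frac{2w(w+3uw-u^3)}{(u+2w)(u^2+u+w)}\Big]\ge\frac{u(1-2w)}{1+u}>0 .$$

*Equal masses at $\lambda$ and $1-\lambda$, with $1/6\le\lambda\le1/2$.* The mean of $k$ is proportional to
$$\frac{u(1+u)^3(u^3+6wu^2+3wu+w-2w^2)}{(u^2+u+w)^3}.$$
Its derivative has the sign of
$$u^6+2u^5+(1+4w)u^4+4w(10w-1)u^3+w(41w-7)u^2+w(14w-2-8w^2)u+w^2(1-2w).$$
Since $5/36\le w\le1/4$, this polynomial divided by $w$ is at least
$$(8u^4-1.4u^2)+(1.5u^3-0.21u)+0.1\ \ge\ -0.062-0.031+0.1\ >\ 0 .$$

**Step 3: asymptotics.** Near zero, $\Lambda$ has density $c_d\lambda^{d/2-1}(1+O(\lambda))$. For $d=2$, the density is $c_2(1+\lambda+O(\lambda^2))$. Both statements follow by convolving arcsine densities. With $I(u)=\mathbb E[u\Lambda/(u+\Lambda)^3]$,
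$$\psi_0=\frac{3u}{1+u}+\frac{uI'}{I},\qquad uI'=\mathbb E\,\frac{u\Lambda(\Lambda-2u)}{(u+\Lambda)^4}.$$
Rescaling $\lambda$ by $u$ shows that $\psi_0\to\min(d/2-1,1)$ as $\alpha\to\infty$. Also $\psi_0\to1$ as $\alpha\to0$.

For $d=2$, we have $I\to c_2/2$. Since $\int_0^\infty\lambda(\lambda-2u)(u+\lambda)^{-4}d\lambda=0$, we also have $uI'=c_2u\log(1/u)+O(u)$. Together with Step 2, this gives
$$\psi_0\asymp1\quad(d\ge3),\qquad\qquad \psi_0\asymp\frac{\log(2+\alpha)}{1+\alpha},\quad V_0\asymp\frac n{1+\alpha}\quad(d=2).$$
The same density estimates give $W_0\asymp V_0$ for $\alpha\ge1/6$.

**Step 4: upper bounds for $d\ge2$.** Take $a<b$ in $\mathcal A$. The quotient in (1) is bounded if $b\le1/3$, by (S1). It is also bounded if $\ell\sqrt{V(a)}\le C_1$, where $C_1$ is a large constant.

Otherwise $T:=V_0(a)-V_0(b)\gtrsim\ell V(a)\ge C_1\sqrt{V(a)}$. Let $c<c'$ divide this drop into thirds. By Step 2, $S_0=-dV_0/d(p^2)$ is decreasing. Optimality of $a$ and $b$, with Step 1, therefore gives
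$$S(a)\ge\frac{V(a)-V(c)}{p(c)^2-p(a)^2}\ge\Big(1-\frac CT\Big)S_0(c),\qquad S(b)\le\Big(1+\frac CT\Big)S_0(c').$$
The proof of (S4) applies to $V_0$, so $\log(S_0(c)/S_0(c'))\gtrsim\ell\,\psi_0(c)$. For large $C_1$, the $O(1/T)$ errors are absorbed by the term $V(a)^{-1/2}$ in (1). Since $V_0(c)\asymp V(a)$,
$$\Phi\lesssim1+\sup_c\min\Big\{\frac1{\psi_0(c)},\sqrt{V_0(c)}\Big\}.$$
This is $O(1)$ for $d\ge3$ and $O((n/\log n)^{1/3})$ for $d=2$.

**Step 5: lower bounds.** For $d\ge3$, use $\Phi\ge1/4$.

For $d=2$, put $\alpha_0=n^{1/3}(\log n)^{2/3}$. By (S1), the function $V_0+S_0(\alpha_0)p^2$ is minimized at $\alpha_0$. Outside $[\alpha_0/2,2\alpha_0]$, it exceeds its minimum by at least a constant times $W_0(\alpha_0)\psi_0(\alpha_0)$, which tends to infinity. By Step 1, $U_{S_0(\alpha_0)}$ has a minimizer $a$ in that interval. Similarly, $U_{S_0(8\alpha_0)}$ has a minimizer $b\in[4\alpha_0,16\alpha_0]$. For this pair the numerator of (1) is at least $1/2$, and both terms of the denominator are $O((\log n/n)^{1/3})$.

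For $d=1$, Step 3 shows that $\psi_0<0$ on a fixed compact interval. The Riemann sums defining $\psi$ converge uniformly there, so for large $N$ this interval lies in a gap of $\mathcal A$. Then (S5) gives $\Phi\gtrsim\sqrt n$, matching the general upper bound. ∎

## Appendix H: Proof of Corollary 4

When $\sigma$ is known, the sample average is sufficient and has noise variance $\sigma^2/T$. Theorem 2 gives the lower bound.

For the upper bound, normalize that variance to one. Its pooled estimate $\widehat v$ is a normalized chi-square variable with $n(T-1)$ degrees of freedom, so $\|\widehat v-1\|_{L^4}\lesssim n^{-1/2}$. Using $\widehat v$ adds $2(\widehat v-1)\sum_ih_i$ to SURE. By Cauchy–Schwarz, the increments of this term are $O(\rho)$ in $L^4$. It can therefore be absorbed into $Z_2$, and the proof in Appendix B applies unchanged. ∎
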